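\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\osc}{osc}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\eps{\varepsilon}

\begin{document}
\title{On the Invariance Principle for Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\maketitle

\begin{abstract}
The standard Gaussian bounds and invariance principles for functions of correlated sequences assume that each variable has maximal correlation less than one with the tuple of all the others. We show that for monotone functions this can be replaced by a condition on pairs, expressed through the concordant monotone correlation (CMC). For any number of real random variables, we determine exactly when adding a little noise has a uniformly small effect on the expected product of monotone functions. We then prove a ``Majority is Stablest'' theorem in which the Gaussian parameter is the CMC. For two variables it is tight for every joint distribution, including those with maximal correlation one. We also show that, when no two variables have monotone correlation one, the joint law of resilient monotone Boolean functions is asymptotically determined by the pairwise marginals. In particular, pairwise independent inputs give asymptotically mutually independent outputs. These bounds do not depend on the alphabets or on the marginal distributions.
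\end{abstract}

\section{Introduction}

The dependence between two random variables $X$ and $Y$ can be measured by transforming each of them and computing the Pearson correlation of the results. Allowing all transformations of finite positive variance gives the \emph{maximal correlation}
$$\rho_m(X;Y)=\sup_{f,g}\Corr(f(X),g(Y)).$$
Allowing only non-decreasing transformations gives the \emph{concordant monotone correlation} (CMC) $\rho_r(X;Y)$ of Kimeldorf, May and Sampson \cite{KMS}. We write $\rho_r^+=\max(\rho_r,0)$, and we also use the \emph{monotone correlation} \cite{KS}
$$\rho^*(X;Y)=\max\big(\rho_r(X;Y),\rho_r(-X;Y)\big).$$

Maximal correlation controls functions of i.i.d.\ repetitions $(X^n,Y^n)$ in two ways. The first is tensorization: $\Corr(f(X^n),g(Y^n))\le\rho_m(X;Y)$ \cite{Witsenhausen}. The second is Mossel's Gaussian bound \cite{Mossel}, which extends the Majority is Stablest theorem \cite{MOO}. On finite alphabets, functions with values in $[0,1]$ and vanishing influences satisfy
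\begin{equation}\label{eq:mossel}
\E[f(X^n)g(Y^n)]\le \Gamma_{\rho_m(X;Y)}(\E f,\E g)+o(1).
\end{equation}
Here $\Gamma_\rho(a,b)=\P(G_1\le\Phi^{-1}(a),\,G_2\le\Phi^{-1}(b))$ for jointly Gaussian standard variables with correlation $\rho$, and $\Phi$ is the standard Gaussian CDF. Both properties are basic tools for deciding which distributions separated parties can generate without communication \cite{KA,GKS}.

Etesami and Gohari \cite{EG} proved that $\rho_r^+$ tensorizes, which is the first property for monotone functions. This paper establishes the second property, together with the invariance principle behind it. Three observations explain why the existing theory is not enough.

1. Maximal correlation can be one while the CMC is far from one. An example from \cite{EG} is $Y=X+1 \bmod m$ with $X$ uniform. In such cases \eqref{eq:mossel} is trivial.

2. Proofs of \eqref{eq:mossel} begin by \emph{smoothing}: they show that resampling a small fraction of the coordinates of each party hardly changes $\E[fg]$. For general functions this step is false when $\rho_m=1$. Monotonicity does not make it automatic, because a monotone function can be highly sensitive to noise \cite{BKS}.

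3. For $k\ge3$ variables, the smoothing lemma of \cite{Mossel} asks that $\rho_m(X_j;X_{-j})<1$, where $X_{-j}$ is the tuple of the other variables. This fails whenever one variable is determined by the others, even if the variables are pairwise independent.

\vspace{0.2cm}
Distributions that violate the last condition lead to additive combinatorics; see \cite{HHM}. For three variables with connected pairwise supports, Bhangale, Khot and Minzer \cite{BKM4,BKM5} describe the obstructions to smoothing through embeddings into Abelian groups, and prove an invariance principle with a Gaussian part and a group part. With Liu, they treat any number of variables when there is no such embedding \cite{BKLM}. The Gaussian inequality underlying \eqref{eq:mossel} is due to Borell \cite{Borell}, and was extended to several sets in \cite{IM,Neeman}. Variants of the low influence assumption are studied in \cite{MosselRes,KLLM}. All of these works concern arbitrary functions. We are not aware of an earlier Gaussian bound or invariance principle in terms of the CMC.

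Our results are as follows.

(a) Monotone functions of $k$ real variables can be smoothed if and only if $\rho^*(X_j;X_l)<1$ for all $j\ne l$ (Theorem~\ref{thm:smooth}). Relations among three or more variables play no role.

(b) For monotone functions that no small set of coordinates can sway, \eqref{eq:mossel} holds with $\rho_r^+$ in place of $\rho_m$, uniformly over all real pairs $(X,Y)$. The bound is tight for every pair and extends to $k$ variables (Theorem~\ref{thm:gauss}). For such functions we obtain the exact answer to the cyclic shift problem of \cite{EG}.

(c) The bound for two variables also holds for finite partial orders, provided that one of them has a greatest or a least element, or that $\rho_m<1$ (Theorem~\ref{thm:poset}). The remaining partial orders are left open.

(d) Under the condition in (a), the expected product of the functions in (b) depends asymptotically only on the pairwise marginals (Theorem~\ref{thm:inv}).

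The main new step is to move the joint distribution slightly, in a direction that can only increase expected products of non-negative monotone functions, and that brings every $\rho_m(X_j;X_{-j})$ below one. Such a direction exists whenever all pairwise CMCs are less than one. The later steps adapt known techniques, which are credited where they are used.

\section{Smoothing of monotone functions}

Let $k\ge2$, and let $X_1,\dots,X_k$ be non-constant random variables with values in Borel sets $\X_j\subseteq\mathbb R$, joint law $p$ and marginals $\mu_j$. Take $n$ independent samples from $p$, and let $X_j^n$ be the sequence of their $j$-th entries. For a tuple $f=(f_1,\dots,f_k)$ of measurable functions $f_j:\X_j^n\to[0,1]$, put
$$\Lambda_p(f)=\E\prod_{j=1}^k f_j(X_j^n).$$
All tuples below have values in $[0,1]$, so that $|\Lambda_p(f)-\Lambda_p(g)|\le\sum_j\|f_j-g_j\|_2$. A function is \emph{monotone} if it is non-decreasing in each coordinate.

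On a product probability space, let $\E_i$ average over coordinate $i$, and put $D_i=I-\E_i$ and $D_S=\prod_{i\in S}D_i$. Every square integrable $h$ has the orthogonal (Efron--Stein) decomposition $h=\sum_{R\subseteq[n]}h_R$, where $h_R=D_R\prod_{i\notin R}\E_i h$. The operator
$$N_\delta h=\prod_{i}(I-\delta D_i)h=\sum_R(1-\delta)^{|R|}h_R$$
resamples each coordinate with probability $\delta$. It preserves means, monotonicity and the range $[0,1]$. We apply it to tuples entry by entry. Since $d(1-\eta)^d\le1/\eta$ and $1-(1-\delta)^d\le\delta d$, every $h$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:basic}
\sum_i\|D_iN_\eta h\|_2^2\le\frac1\eta,\qquad \|N_\eta h-N_\eta N_\delta h\|_2\le\frac\delta\eta .
\end{equation}

For general functions, even pairwise independence does not permit smoothing.

\begin{example}\label{ex:parity}
Let $X_1,X_2$ be independent fair bits and $X_3=X_1\oplus X_2$. Let each $f_j$ be the indicator of even parity. Then $\Lambda_p(f)=1/4$, while $\Lambda_p(N_\delta f)\to1/8$ as $n\to\infty$ for every fixed $\delta>0$.
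\end{example}

For monotone functions, the pairs decide the matter.

\begin{theorem}\label{thm:smooth}
Suppose that $\rho^*(X_j;X_l)\le1-\gamma$ for all $j\ne l$, where $0<\gamma\le1$. Then for every integer $T\ge1$, every $0<\delta\le(\gamma^2/T)^T$, every $n$ and every tuple $f$ of monotone functions,
\begin{equation}\label{eq:smooth}
|\Lambda_p(f)-\Lambda_p(N_\delta f)|\le \frac{520\,k^3}{\sqrt T}.
\end{equation}
Conversely, if $\rho^*(X_j;X_l)=1$ for some $j\neq l$, then for every $\delta\in(0,1]$ the supremum of the left side over $n$ and monotone $f$ is at least $1/4$.
\end{theorem}

\begin{proof}
We use two lemmas, which are proved afterwards. The first provides the perturbation of $p$. The second holds for arbitrary functions on arbitrary alphabets.

\begin{lemma}\label{lem:perturb}
Suppose that $\rho_r(X_j;X_l)\le1-\gamma$ for all $j\ne l$, and let $0<s\le1$. There is a law $q\ge(1-s)p$ with marginals $\mu_1,\dots,\mu_k$ such that
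\begin{itemize}
\item $\Lambda_p(f)\le\Lambda_q(f)$ for every $n$ and every monotone tuple $f$;
\item under $q$, we have $\rho_m(X_j;X_{-j})\le1-s\gamma^2/512$ for every $j$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $q\ge(1-s)p$ have the same marginals as $p$, and suppose that $\rho_m(X_j;X_{-j})\le1-\kappa<1$ under $q$ for every $j$. Then for every tuple $f$ and all $\delta,\eta\in(0,1]$,
$$|\Lambda_q(f)-\Lambda_p(N_\eta f)|\le\frac{k\delta}{\kappa}+\sum_j\|N_\delta f_j-N_\eta f_j\|_2+\frac{k^2s}{\eta}.$$
\end{lemma}

Put $\eta_t=(\gamma^2/T)^t$ and $e_t(f)=\sum_j\|N_{\eta_{t+1}}f_j-N_{\eta_t}f_j\|_2$. Apply the lemmas with $s=\eta_t/\sqrt T$ and with the noise rates $\eta_{t+1}$ and $\eta_t$. Since $512k+k^2\le257k^2$, every monotone tuple satisfies
\begin{equation}\label{eq:onesided}
\Lambda_p(f)\le\Lambda_p(N_{\eta_t}f)+\frac{257k^2}{\sqrt T}+e_t(f)\qquad(t\ge0).
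\end{equation}
For each $d$, the numbers $(1-\eta_t)^d$ are non-decreasing in $t$ and lie in $[0,1]$. Their squared increments therefore sum to at most one. By orthogonality and Cauchy--Schwarz, $\sum_te_t(f)^2\le k\sum_j\Var f_j\le k^2/4$. Hence
\begin{equation}\label{eq:scale}
e_t(f)\le \frac{k}{2\sqrt T}\quad\text{for some } t\in\{0,\dots,T-1\}.
\end{equation}
For later use, note that \eqref{eq:onesided} and \eqref{eq:scale} need only the bound on $\rho_r$.

Fix this $t$, and write $\eta=\eta_t$. To reverse \eqref{eq:onesided}, use the identity
$$1-f_1\cdots f_k=\sum_{j=1}^k f_1\cdots f_{j-1}(1-f_j).$$
The tuple $(f_1,\dots,f_{j-1},1-f_j,1,\dots,1)$ is monotone once $X_j$ is replaced by $-X_j$. The assumption on $\rho^*$ lets us apply \eqref{eq:onesided} to it, and its value of $e_t$ is at most $e_t(f)$. Sum over $j$ and use the same identity for $N_\eta f$. Together with \eqref{eq:onesided} for $f$ itself, this gives
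$$|\Lambda_p(f)-\Lambda_p(N_\eta f)|\le258k^3/\sqrt T.$$
The same estimate holds for $N_\delta f$ with the same $\eta$, because $e_t(N_\delta f)\le e_t(f)$. Finally, \eqref{eq:basic} gives $|\Lambda_p(N_\eta f)-\Lambda_p(N_\eta N_\delta f)|\le k\delta/\eta\le k/T$. These three estimates prove \eqref{eq:smooth}.

For the converse, we may take all but two of the functions equal to one. Reversing one variable and complementing its function does not change the left side of \eqref{eq:smooth} in this case, so we may assume $\rho_r(X_1;X_2)=1$. Sum nearly optimal centered monotone transformations over a long block of samples, and threshold at zero. By the central limit theorem, this gives monotone bits $(U,V)$ whose law is as close as we wish to that of two equal fair bits.

Let $h$ be the recursive majority of three of depth $d$. Let $f_1=h(U_1,U_2,\dots)$ and $f_2=h(V_1,V_2,\dots)$, using disjoint blocks. The Efron--Stein components of $h_S(U_1,U_2,\dots)$ are indexed by sets that meet exactly the blocks in $S$. Thus
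$$\Var N_\delta f_1\le\sum_{S\ne\emptyset}(1-\delta)^{2|S|}\|h_S\|_2^2,$$
and likewise for $f_2$. For fair bits, the right side is one quarter of the $d$-th iterate of $r\mapsto(3r+r^3)/4$ at $(1-\delta)^2$, which tends to zero. Choosing first $d$ and then the law of $(U,V)$, we make $\Lambda_p(f)$ arbitrarily close to $1/2$ and $\Lambda_p(N_\delta f)$ arbitrarily close to $1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
We construct a law $p'$ that dominates $p$ in the classical upper orthant order (see \cite{Tchen}), and in which the variables are conditionally independent given a coarse common location.

Let $\lambda=\sqrt{1+\gamma}$ and $u_m=\lambda^m/(1+\lambda^m)$ for $m\in\mathbb Z$. The \emph{blocks} $(u_{m-1},u_{m+1}]$ with $m$ even partition $(0,1)$, and so do those with $m$ odd. Choose one of the two partitions by a fair coin. Choose a block $B$ from it with probability equal to its length. Given $B$, let $U_1,\dots,U_k$ be independent and uniform on $B$. Each $U_j$ is then uniform on $(0,1)$. Let $Q_j$ be the non-increasing quantile map that sends the uniform law to $\mu_j$. Define $p'$ as the law of $(Q_1(U_1),\dots,Q_k(U_k))$, and set $q=(1-s)p+sp'$.

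Let $A_j$ be upper half-lines, open or closed, and put $a_j=\mu_j(A_j)$. We claim that
\begin{equation}\label{eq:orthant}
p(A_1\times\dots\times A_k)\le \P(U_j\le a_j\text{ for all }j)=p'(A_1\times\dots\times A_k).
\end{equation}
We may assume that $a_1$ is the smallest of the $a_j$ and that $0<a_1<1$. Condition on the partition, and let $(u,v]$ be its block containing $a_1$. If all other $a_l$ exceed $v$, the probability in the middle equals $a_1$, and we are done. Otherwise $a_l\in(u,v]$ for some $l\ne1$, and that probability is at least $u$. The function
$$w(a)=a^2+(1-\gamma)a(1-a)=a-\gamma a(1-a)$$
is non-decreasing on $[0,1]$. The bound on the CMC and Cauchy--Schwarz give
\begin{align*}
\P(X_1\in A_1,X_l\in A_l)&\le a_1a_l+(1-\gamma)\sqrt{a_1(1-a_1)a_l(1-a_l)}\\
&\le\sqrt{w(a_1)w(a_l)}\le v-\gamma v(1-v)\le u,
\end{align*}
where the last step uses $v-u=(\lambda^2-1)u(1-v)=\gamma u(1-v)$. This proves \eqref{eq:orthant}. Integrating over level sets gives $\Lambda_p(f)\le\Lambda_q(f)$ for $n=1$. For general $n$, change the law of the samples from $p$ to $q$ one at a time, conditioning on all the other samples.

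For the second assertion, we show that every square integrable $h$ satisfies
\begin{equation}\label{eq:hardy}
\Var h(U_j)\le256\gamma^{-2}\,\E\Var(h(U_j)\mid B).
\end{equation}
This is a discrete Hardy inequality. Let $\pi_m$ be the length of $I_m=(u_m,u_{m+1}]$, and put $v_m=u_m(1-u_m)$. Let $\bar h$ be the function obtained by averaging $h$ over each $I_m$, and let $d_m$ be its jump at $u_m$. With $W=\|h-\bar h\|_2^2$, we have $\Var h=W+\Var\bar h$. Moreover,
$$\pi_m=(1-\lambda^{-1})u_{m+1}(1-u_m)\ge\frac\gamma4\max(v_m,v_{m+1}).$$
Consequently
$$\E\Var(h(U_j)\mid B)=W+\frac12\sum_m\frac{\pi_{m-1}\pi_m}{\pi_{m-1}+\pi_m}d_m^2\ge W+\frac\gamma{16}\sum_mv_md_m^2.$$
For $m\le m'$, two independent uniform points $U,U'$ are separated by both $u_m$ and $u_{m'}$ with probability $2u_m(1-u_{m'})=2\sqrt{v_mv_{m'}}\,\lambda^{-(m'-m)/2}$. Hence
$$\Var\bar h=\tfrac12\E(\bar h(U)-\bar h(U'))^2\le\sum_{m,m'}|d_md_{m'}|\sqrt{v_mv_{m'}}\,\lambda^{-|m-m'|/2}\le\frac{16}\gamma\sum_mv_md_m^2,$$
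since $\sum_{m\in\mathbb Z}\lambda^{-|m|/2}\le2/(1-\lambda^{-1/2})\le16/\gamma$. This proves \eqref{eq:hardy}.

Under $q$, reveal $X_{-j}$, the component of the mixture that was used, and also $B$ if that component is $p'$. Extra conditioning can only reduce the expected conditional variance. Applying \eqref{eq:hardy} to $h\circ Q_j$, we get
$$\E\Var(h(X_j)\mid X_{-j})\ge\frac{s\gamma^2}{256}\Var h(X_j).$$
Therefore $\rho_m(X_j;X_{-j})\le\sqrt{1-s\gamma^2/256}\le1-s\gamma^2/512$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
We pass from $\Lambda_q(f)$ to $\Lambda_q(N_\delta f)$, then to $\Lambda_q(N_\eta f)$, and then to $\Lambda_p(N_\eta f)$. The second step costs at most the sum of norms in the statement.

The first step is the smoothing lemma of \cite{Mossel}. Under $q$, the operator $Ph=\E[h(X_j)\mid X_{-j}]$ fixes constants and maps centered functions to centered functions, with norm at most $1-\kappa$. So $P^{\otimes n}$ keeps different Efron--Stein components orthogonal, and
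$$\|P^{\otimes n}(I-N_\delta)\|\le\sup_d\ \delta d(1-\kappa)^d\le\delta/\kappa.$$
The product of the other $k-1$ functions depends only on $X_{-j}^n$ and is bounded by one. Replacing $f_j$ by $N_\delta f_j$ thus costs at most $\delta/\kappa$ for each $j$.

For the third step, first let $h_j$ be functions of a single letter, with values in $[0,1]$ and standard deviations $\sigma_j$. Under any coupling of the marginals,
$$\Big|\E\prod_jh_j-\prod_j\E h_j\Big|\le\sum_j\Big|\Cov\Big(h_j,\prod_{l>j}h_l\Big)\Big|\le\sum_{j<l}\sigma_j\sigma_l\le\frac k2\sum_j\sigma_j^2.$$
We can write $q-p=s(p'-p)$ for a coupling $p'$ of the same marginals. Hence the expectations of $\prod_j h_j$ under $p$ and $q$ differ by at most $sk\sum_j\sigma_j^2$. Now change the law of the samples one at a time. The law of each $X_j^n$ stays the same throughout, so changing sample $i$ costs at most $sk\sum_j\|D_iN_\eta f_j\|_2^2$. By \eqref{eq:basic}, the total is at most $k^2s/\eta$.
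\end{proof}

\section{Gaussian bounds from CMC}

\subsection{Resilient functions}

A Gaussian bound must exclude functions that a few coordinates can control. For $f:\X^n\to[0,1]$ and $R\subseteq[n]$, let
$$\osc_Rf=\sup_{x_R}f-\inf_{x_R}f,$$
which is a function of the coordinates outside $R$. Its mean is the influence of the coalition $R$ in the sense of Ben-Or and Linial \cite{BL}. We call $f$ \emph{$\tau$-resilient} if $\E\osc_Rf\le\tau$ whenever $|R|\le1/\tau$.

On a fixed finite alphabet, this amounts to the usual condition that all influences $\|D_if\|_2^2$ are small. Indeed $\|D_if\|_2^2\le\E\osc_{\{i\}}f$. In the other direction, if every symbol has probability at least $\alpha$, changing one coordinate at a time gives
$$\E\osc_Rf\le\alpha^{1-|R|}\sum_{i\in R}\E\osc_{\{i\}}f\le 2\alpha^{-|R|}\sum_{i\in R}\|D_if\|_2.$$
Small influences alone cannot give a bound that is uniform over distributions.

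\begin{example}
Let $X,Y$ be bits with mean $(\ln2)/n$ and correlation $1/2$, and let $f=g$ be the OR of $n$ bits. All influences tend to zero and both means tend to $1/2$. However, $\E[fg]\to\sqrt2/4$, which exceeds $\Gamma_{1/2}(1/2,1/2)=1/3$.
\end{example}

\subsection{Majority is stablest among monotone functions}

For a centered Gaussian vector $G$ whose covariance matrix $M$ has unit diagonal, put
$$\Gamma_M(a_1,\dots,a_k)=\P\big(G_j\le\Phi^{-1}(a_j)\text{ for all }j\big).$$

\begin{theorem}\label{thm:gauss}
Let $M$ be a positive definite $k\times k$ matrix with unit diagonal and non-negative entries, and let $\eps>0$. There is $\tau=\tau(M,\eps)>0$ with the following property. If $\rho_r(X_j;X_l)\le M_{jl}$ for all $j\ne l$, then for every $n$ and all monotone $\tau$-resilient $f_j:\X_j^n\to[0,1]$,
\begin{equation}\label{eq:gaussk}
\E\prod_jf_j(X_j^n)\le\Gamma_M(\E f_1,\dots,\E f_k)+\eps.
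\end{equation}
For two variables, there is $\tau$ depending only on $\eps$ such that all monotone $\tau$-resilient $f,g$ with values in $[0,1]$ satisfy
\begin{equation}\label{eq:gauss2}
\E[f(X^n)g(Y^n)]\le\Gamma_{\rho_r^+(X;Y)}(\E f,\E g)+\eps.
\end{equation}
This is tight for every pair $(X,Y)$: given $a,b\in(0,1)$ and $\tau>0$, monotone $\tau$-resilient Boolean functions bring $(\E f,\E g,\E[fg])$ arbitrarily close to $(a,b,\Gamma_{\rho_r^+(X;Y)}(a,b))$.
\end{theorem}

\begin{proof}
We again postpone the proofs of two lemmas. Neither uses that the orders are total.

\begin{lemma}\label{lem:mart}
Let $M$ be as in the theorem, with $\rho_r(X_j;X_l)\le M_{jl}$ for $j\ne l$. For $0<\zeta<1/2$ there is $C=C(M,\zeta)>0$ such that every monotone tuple $g$ satisfies
$$\Lambda_p(g)\le\Gamma_M(\E g_1,\dots,\E g_k)+2k\zeta+C\sum_{j,i}\E|D_ig_j|^3.$$
\end{lemma}

\begin{lemma}\label{lem:third}
For all $\eta\in(0,1]$ and $\xi>0$ there is $\tau=\tau(\eta,\xi)>0$ such that every $\tau$-resilient $f$ with values in $[0,1]$ satisfies $\sum_i\E|D_iN_\eta f|^3\le\xi$.
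\end{lemma}

Let $\gamma=1-\max_{j\ne l}M_{jl}>0$, and choose $T$ with $258k^2/\sqrt T\le\eps/3$. By \eqref{eq:onesided} and \eqref{eq:scale}, some $t<T$ satisfies $\Lambda_p(f)\le\Lambda_p(N_{\eta_t}f)+\eps/3$. Apply Lemma~\ref{lem:mart} to $N_{\eta_t}f$ with $\zeta=\eps/(6k)$, assuming as we may that $\eps<1$. Choose $\tau$ so that Lemma~\ref{lem:third} holds with $\xi=\eps/(3kC)$ for each of $\eta_0,\dots,\eta_{T-1}$. This proves \eqref{eq:gaussk}.

The function $(\rho,a,b)\mapsto\Gamma_\rho(a,b)$ is uniformly continuous on $[0,1]^3$. To get \eqref{eq:gauss2}, round $\rho_r^+$ up to a point of a sufficiently fine finite grid in $[0,1]$. At grid points below one use \eqref{eq:gaussk}. At one, use the trivial bound $\E[fg]\le\min(\E f,\E g)=\Gamma_1(\E f,\E g)$.

For tightness, first suppose that $\rho_r>0$. By truncation, there are bounded standardized monotone $u,v$ with $\E[u(X)v(Y)]$ arbitrarily close to $\rho_r$. As in \cite{Witsenhausen}, let $f$ be the indicator of $\sum_iu(x_i)\ge-\Phi^{-1}(a)\sqrt n$, and define $g$ in the same way from $v$ and $b$. The central limit theorem gives the required expectations. It also gives resilience for large $n$, because a bounded coalition can move each sum only by a bounded amount. If $\rho_r\le0$, use two such threshold functions on disjoint sets of coordinates.
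\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mart}]
We follow the inductive method of De, Mossel and Neeman \cite{DMN}, using Neeman's computation of the Hessian of $J=\Gamma_M$ \cite{Neeman}. The CMC suffices here because the martingale increments are monotone and the mixed derivatives of $J$ are non-negative.

The function $J$ is smooth on $(0,1)^k$. Put $t_j=\Phi^{-1}(a_j)$ and $\varphi_j=\Phi'(t_j)$, and denote partial derivatives of $J$ by subscripts. Conditioning on $G_j=t_j$ gives
$$J_j(a)=H_j\big((t_l-M_{jl}t_j)_{l\ne j}\big),$$
where $H_j$ is the CDF of $(G_l-M_{jl}G_j)_{l\ne j}$. Thus $0\le J_j\le1$. Differentiating again gives $J_{jl}\ge0$ for $l\ne j$, and $\varphi_jJ_{jj}=-\sum_{l\ne j}M_{jl}\varphi_lJ_{jl}$.

Let $\Delta_j$ be bounded centered monotone functions of $X_j$, with standard deviations $\sigma_j$. Then $\E[\Delta_j\Delta_l]\le M_{jl}\sigma_j\sigma_l$, with equality for $j=l$. Therefore
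\begin{equation}\label{eq:hess}
\sum_{j,l}J_{jl}\E[\Delta_j\Delta_l]\le\sum_{j,l}J_{jl}M_{jl}\sigma_j\sigma_l
=-\sum_{j<l}M_{jl}J_{jl}\varphi_j\varphi_l\Big(\frac{\sigma_j}{\varphi_j}-\frac{\sigma_l}{\varphi_l}\Big)^2\le0.
\end{equation}

Replace $g_j$ by $\zeta+(1-2\zeta)g_j$. This changes each of $\Lambda_p(g)$ and $J(\E g)$ by at most $k\zeta$, and it does not increase $|D_ig_j|$. Let $Z_i\in[\zeta,1-\zeta]^k$ be the conditional expectation of the vector $g$ given the first $i$ samples. Given the first $i-1$ samples, the $j$-th entry of $Z_i-Z_{i-1}$ is a centered monotone function of the $j$-th entry of sample $i$. It is also a conditional expectation of $D_ig_j$. The third derivatives of $J$ are bounded on $[\zeta,1-\zeta]^k$. Taylor's theorem, \eqref{eq:hess} and Jensen's inequality now give
$$\E J(Z_i)\le\E J(Z_{i-1})+C\sum_j\E|D_ig_j|^3.$$
Sum over $i$. Slepian's inequality \cite{Slepian} states that $\Gamma_M(a)$ is non-decreasing in the off-diagonal entries of $M$. Hence $\prod_ja_j\le J(a)$, and so $\Lambda_p(g)\le\E J(Z_n)$.
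\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:third}]
We use a form of the hypercontractive inequality for global functions \cite{KLLM,KLM}, and include its short proof. For a bounded function $h$ on a product space with values in a real Hilbert space,
\begin{equation}\label{eq:global}
\E|N_{1/2}h|^4\le\sum_{S\subseteq[n]}\E\Big[\big(\E[\,|D_Sh|^2\mid x_S]\big)^2\Big].
\end{equation}
For $n=1$, write $h=a+b$ with $a=\E h$. Expanding, and using $2|a||b|^3\le|a|^2|b|^2+|b|^4$, gives
$$\E|a+b/2|^4\le|a|^4+\tfrac74|a|^2\E|b|^2+\tfrac5{16}\E|b|^4\le(\E|h|^2)^2+\E|b|^4.$$
For $n>1$, let $F$ be $h$ with the noise applied to the first $n-1$ coordinates. The case $n=1$ bounds the left side of \eqref{eq:global} by $\E[(\E_n|F|^2)^2]+\E|D_nF|^4$. For the first term, apply induction to $h$ regarded as a function of $n-1$ coordinates with values in the $L^2$ space of the last coordinate. This yields the sets $S$ that omit $n$. For the second term, apply induction to $D_nh$ with $x_n$ fixed. This yields the sets that contain $n$.

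Fix an integer $r\le1/\tau$. Write $D_iN_\eta f=A_i+B_i$, where $A_i$ consists of the components with $|R|\le r$. Then $A_i=N_{1/2}h_i$ for
$$h_i=\sum_{R\ni i,\ |R|\le r}(2-2\eta)^{|R|}f_R.$$
The components $f_R$ with $R\supseteq S$ remain orthogonal given $x_S$. Thus, with $S'=S\cup\{i\}$,
$$V_{i,S}:=\E[(D_Sh_i)^2\mid x_S]\le4^r\sum_{R\supseteq S',\ |R|\le r}\E[f_R^2\mid x_S].$$
Summing gives $\sum_{i,S}\E V_{i,S}\le r8^r$. Also $V_{i,S}=0$ unless $|S'|\le r$. In that case $|D_{S'}f|\le2^r\osc_{S'}f$, where the oscillation is at most one and does not depend on $x_S$. Hence
$$V_{i,S}\le4^r\,\E[(D_{S'}f)^2\mid x_S]\le16^r\tau.$$
By \eqref{eq:global}, we conclude that $\sum_i\E A_i^4\le r128^r\tau$.

If $z=A+B$, $|z|\le1$ and $\theta>0$, then $|z|^3\le\theta z^2+4B^2+16A^4/\theta$. This is clear when $|z|\le\theta$, and otherwise follows because one of $|A|,|B|$ is at least $|z|/2$. Using \eqref{eq:basic}, we obtain
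$$\sum_i\E|D_iN_\eta f|^3\le\frac\theta\eta+4\sup_{d>r}d(1-\eta)^{2d}+\frac{16\,r\,128^r\tau}{\theta}.$$
Choose $\theta$, then $r$, and then $\tau\le1/r$ to make each term at most $\xi/3$.
\end{proof}

Theorem~\ref{thm:gauss} gives the CMC an operational meaning. Suppose that two parties observe $X^n$ and $Y^n$, and each produces an asymptotically fair bit by a monotone $\tau$-resilient rule, with $\tau\to0$. Since $\Gamma_\rho(\frac12,\frac12)=\frac12-\frac1{2\pi}\arccos\rho$, the smallest limiting probability that their bits differ is exactly
$$\frac1\pi\arccos\rho_r^+(X;Y).$$
We now evaluate this for the problem in \cite[Example 3]{EG}.

\begin{example}\label{ex:shift}
Let $X$ be uniform on $\{0,\dots,m-1\}$ with $m\ge3$, and let $Y=X+1\bmod m$. We claim that the CMC equals
$$\rho=\sqrt{1-m/\lfloor(m+1)^2/4\rfloor}.$$
For $1\le a\le m-1$, let $F_a$ and $G_a$ indicate that $X$ and $Y$, respectively, lie among the top $a$ values. Put $\psi_a=\ln(a/(m-a))$ and $K(t)=e^{-|t|/2}$. Then
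$$\Corr(F_a,F_b)=\Corr(G_a,G_b)=K(\psi_a-\psi_b).$$
The smallest gap $d=\min_a(\psi_a-\psi_{a-1})$ satisfies $e^{-d}=\rho^2$, because $e^{\psi_{a-1}-\psi_a}=1-m/(a(m+1-a))$. Also $\E[F_aG_b]=\min(a-1,b)/m$. It follows that
$$\Corr(F_a,G_b)=\begin{cases}K(\psi_a-\psi_b),&b<a,\\[2pt] \big(1-\frac{m}{a(m-b)}\big)K(\psi_a-\psi_b)\le\rho^2K(\psi_a-\psi_b),&b\ge a.\end{cases}$$
In both cases $\Corr(F_a,G_b)\le\rho K(\psi_a-(\psi_b+d))$. Up to constants, monotone functions of $X$ and $Y$ are non-negative combinations of the $F_a$ and of the $G_b$. Cauchy--Schwarz for the positive definite kernel $K(s-t)$ therefore gives $\rho_r\le\rho$. The pair $(F_a,G_{a-1})$ at the smallest gap attains equality.

The optimal probability of disagreement for resilient balanced rules is thus $\frac1\pi\arccos\rho$. It equals $1/3$ for $m=3$, and is asymptotic to $2/(\pi\sqrt m)$ for large $m$. Tensorization, which does not use resilience, gives the lower bound $(1-\rho)/2\sim1/m$.
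\end{example}

\subsection{Gaussian bounds for partial orders}

The CMC is defined in \cite{EG} for partially ordered alphabets as well, by optimizing over order-preserving functions. In this subsection $\X$ and $\Y$ are finite partially ordered sets, every symbol has positive probability, and $\X^n$ and $\Y^n$ carry the product orders. The following theorem covers all finite lattices.

\begin{theorem}\label{thm:poset}
Suppose that $\rho_m(X;Y)<1$, or that one of $\X,\Y$ has a greatest or a least element. Then \eqref{eq:gauss2} holds with $\tau$ depending on $\eps$ and on the ordered pair of alphabets with its joint law. It is tight in the sense of Theorem~\ref{thm:gauss}.
\end{theorem}

\begin{proof}
The proof of tightness is unchanged. The bound is trivial if $\rho_r=1$, so assume $\rho_r<1$. We replace Lemma~\ref{lem:perturb} by the following statement.

\begin{lemma}\label{lem:poset}
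Under these assumptions, for every $s\in(0,1]$ there is a law $q\ge(1-s)p$, with the same marginals as $p$ and with maximal correlation less than one, such that $\Lambda_p(f,g)\le\Lambda_q(f,g)+s$ for all $n$ and all monotone $f,g$ with values in $[0,1]$.
\end{lemma}

Let $0<\zeta<1$ and $\eta_0=1$. Given $\eta_t$, apply Lemma~\ref{lem:poset} with $s=\zeta\eta_t$. Let $1-\kappa_t$ be the resulting maximal correlation, and set $\eta_{t+1}=\min(\eta_t,\zeta\kappa_t)$. With $e_t$ defined from this sequence, Lemma~\ref{lem:compare} gives
$$\Lambda_p(f,g)\le\Lambda_p(N_{\eta_t}f,N_{\eta_t}g)+7\zeta+e_t(f,g).$$
The proof of \eqref{eq:scale} applies to any non-increasing sequence of noise rates. Taking $\zeta$ small and $T$ large, we finish with Lemmas~\ref{lem:mart} and~\ref{lem:third} as before.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poset}]
Regard the support of a law as a bipartite graph on $\X\sqcup\Y$. The maximal correlation is less than one exactly when this graph is connected, in which case we take $q=p$. Otherwise, after possibly exchanging the variables and reversing both orders, $\X$ has a greatest element $\top$.

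We enlarge the component of $\top$ in at most $|\X|+|\Y|$ rounds. Each round preserves the marginals, changes the law by an arbitrarily small amount, and removes no edge. It decreases $\Lambda(f,g)$ by an arbitrarily small amount, uniformly in $n$ and in monotone $f,g$. This will prove the lemma.

Let $A\sqcup A'$ be the component of $\top$ under the current law, and suppose that it is not the whole graph. Let $B$ be the upward closure of $A$ in $\X$. For $S\subseteq\X$, let $\Pi_S$ be the orthogonal projection onto the centered functions that vanish outside $S$. Since $A\subseteq B$, the projections $\Pi_A$ and $\Pi_B$ commute. Put
$$K=(I-\sigma\Pi_A)^{\otimes n},\qquad H=(I-\sigma^2\Pi_B)^{\otimes n},\qquad 0<\sigma\le\tfrac12.$$
Thus $H$ resamples each coordinate that lies in $B$, with probability $\sigma^2$, from the marginal conditioned on $B$. We first show that this resampling has little effect.

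Let $Ph=\E[h(X)\mid Y]$ under the current law. It maps the range of $\Pi_A$ into the centered functions supported on $A'$, with norm at most $1-\kappa<1$ by connectedness. It maps the orthogonal complement, the functions constant on $A$, to functions constant on $A'$. As in Lemma~\ref{lem:compare}, it follows that $\|P^{\otimes n}(I-K)\|\le\sigma/\kappa$.

Every element of $B$ lies between an element of $A$ and $\top\in A$. A monotone $h$ therefore has the same oscillation on $B$ as on $A$. Hence $\|\Pi_Bh\|_2\le c\|\Pi_Ah\|_2$, with $c$ depending only on the marginal. Let $F_i$ be $f$ with all factors of $K$ except the $i$-th applied. It is still monotone in coordinate $i$. Writing $\Pi_{S,i}$ for $\Pi_S$ acting on that coordinate, we get
$$\|\Pi_{B,i}Kf\|_2\le\|\Pi_{B,i}F_i\|_2\le c\|\Pi_{A,i}F_i\|_2\le2c\|\Pi_{A,i}Kf\|_2.$$
Diagonalize the commuting projections, and use $(1-(1-\sigma^2)^d)^2\le\sigma^2d$ and $d(1-\sigma)^{2d}\le1/\sigma$. This gives
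$$\|(I-H)Kf\|_2^2\le\sigma^2\sum_i\|\Pi_{B,i}Kf\|_2^2\le4c^2\sigma^2\sum_i\|\Pi_{A,i}Kf\|_2^2\le4c^2\sigma.$$
Since $I-H=(I-K)(I-H)+(I-H)K$, we conclude that
$$|\Lambda(f,g)-\Lambda(Hf,g)|\le\|P^{\otimes n}(I-H)f\|_2\le\sigma/\kappa+2c\sqrt\sigma.$$

We may therefore build this resampling of $X$ into the law, at arbitrarily small cost. The new support contains $B\times A'$. If $B\ne A$, the round is complete.

If $B=A$, then $A$ is upward closed. Under the original law, $1_A(X)=1_{A'}(Y)$ almost surely, because no edge has been removed. As $\rho_r<1$, the set $A'$ is not upward closed. Choose $y\prec y'$ with $y\in A'$ and $y'\notin A'$, and choose an edge $(x',y')$. Move a small mass from each of $(\top,y)$ and $(x',y')$ to each of $(\top,y')$ and $(x',y)$. This preserves the marginals and joins $y'$ to $\top$. For monotone $u,v$, it changes $\E[u(X)v(Y)]$ by a positive multiple of
$$(u(\top)-u(x'))(v(y')-v(y))\ge0.$$
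Changing one sample at a time shows that $\Lambda(f,g)$ does not decrease.
\end{proof}

We do not know whether the assumption of Theorem~\ref{thm:poset} can be dropped. One case it leaves out is $X=Y$ uniform on $\{1,2,3,4\}$, with $1\prec2$ and $3\prec4$ in $\X$, and $2\prec3$ and $4\prec1$ in $\Y$.

\section{CMC, pairwise marginals and independence}

We return to $k$ real variables. The central limit theorem says that normalized sums retain only the first two moments of their summands. The following invariance principle extends this from sums to all resilient monotone functions.

\begin{theorem}\label{thm:inv}
For all $k$, $\gamma\in(0,1]$ and $\eps>0$ there is $\tau>0$ with the following property. Let $p$ and $p'$ be laws on $\X_1\times\dots\times\X_k$ with the same pairwise marginals, and suppose that $\rho^*(X_j;X_l)\le1-\gamma$ for all $j\ne l$. If $f_1,\dots,f_k$ are monotone with values in $[0,1]$, and all but at most two of them are $\tau$-resilient, then
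$$|\Lambda_p(f)-\Lambda_{p'}(f)|\le\eps.$$
In particular, if $X_1,\dots,X_k$ are pairwise independent, then $\big|\E\prod_jf_j(X_j^n)-\prod_j\E f_j\big|\le\eps$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:smooth} applies to both laws. Choose $\delta$ so that passing to $g=N_\delta f$ changes each of $\Lambda_p$ and $\Lambda_{p'}$ by at most $\eps/3$. We then use Lindeberg's replacement method, as in \cite{MOO,Mossel}.

Change the law of the samples from $p$ to $p'$ one at a time. At sample $i$, expand $\prod_j(\E_ig_j+D_ig_j)$. Terms with at most two factors $D_ig_j$ have the same expectation before and after the change. Every other term is bounded in absolute value by $|D_ig_a\,D_ig_b\,D_ig_c|$ for three distinct indices, of which at least one belongs to a resilient function.

By \eqref{eq:basic}, $\sum_i\E|D_ig_j|^3\le1/\delta$ for every $j$. By Lemma~\ref{lem:third}, this sum is at most $\xi$ for the resilient functions if $\tau$ is small enough. H\"older's inequality gives
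$$|\Lambda_p(g)-\Lambda_{p'}(g)|\le2^{k+1}\xi^{1/3}\delta^{-2/3},$$
which is at most $\eps/3$ for small $\xi$. For the last assertion, take $p'$ to be the product of the marginals.
\end{proof}

For Boolean functions, applying the theorem to every subset of the $f_j$ shows that their joint laws under $p$ and $p'$ are close in total variation. No assumption is made on the joint support, so the theorem applies to the law in Example~\ref{ex:parity} and to variables tied by many linear relations.

\begin{example}
Order $\mathbb Z_m$ as $0<1<\dots<m-1$. Consider monotone functions $\mathbb Z_m^n\to[0,1]$ whose largest influence under the uniform law tends to zero, with $m$, $k$ and $d$ fixed. If $m\ge k$ is prime, the terms of a uniformly random $k$-term arithmetic progression are pairwise independent. Hence
$$\E_{x,h}\,f_1(x)f_2(x+h)\cdots f_k(x+(k-1)h)=\prod_j\E f_j+o(1).$$
For any $m\ge2$, the $2^d$ points $x+\omega_1h_1+\dots+\omega_dh_d$, with $\omega\in\{0,1\}^d$, are also pairwise independent. Expanding the product and applying Theorem~\ref{thm:inv} to each term gives
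$$\|f-\E f\|_{U^d}^{2^d}=\E\prod_{\omega\in\{0,1\}^d}\big(f(x+\omega_1h_1+\dots+\omega_dh_d)-\E f\big)=o(1).$$
Thus monotone functions with vanishing influences are Gowers uniform of every fixed order.
\end{example}

\end{document}
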